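# Minimax Optimal Estimation of Fair Thresholds and the Spillover of Error between Protected Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a bound on demographic disparity, the most accurate classifier thresholds the regression function of each protected group, and one scalar $t^\star$ sets both thresholds. We ask how well this scalar can be estimated, and how much error it carries from one group to the other. We find the exact minimax rates, logarithms included, under smoothness and margin conditions whose exponents may differ between the groups. If the disparity function is continuous at $t^\star$, the rate improves on that of nonparametric regression by at most a logarithmic factor. If it jumps at $t^\star$, the rate is parametric exactly when $2\beta\gamma\ge d$, where $\beta,\gamma$ are the exponents of the group causing the jump. We also determine the minimax fairness-aware excess risk of each group separately. This reveals a cost of fairness that the total risk hides: a group can inherit the slow rate of the other group, even when its own regression function and the feature distribution are known.

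## 1 Introduction

Automated decisions are often required to accept two protected groups at similar rates. Without this requirement, the best rule for a group depends on that group's distribution alone. If the acceptance rates may differ by at most $\delta$, the best classifier raises the threshold of one group and lowers that of the other, by amounts proportional to a common parameter $t^\star$ [6, 14]. This parameter is also the Lagrange multiplier of the constraint: the accuracy lost per unit of disparity removed.

Zeng, Cheng and Dobriban [18] studied the minimax rate of the total *fairness-aware excess risk* in this problem. They distinguish two regimes, according to whether the disparity, as a function of the threshold parameter, is continuous or jumps at $t^\star$. In both regimes, their error bound for $t^\star$ is no smaller than the regression rate. They also remark, without proof, that a jump can be located at a nearly parametric rate [18, Section 5.2].

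This leaves two questions. How accurately can $t^\star$ be estimated? And since $t^\star$ is the only link between the groups, how much error passes through it? One might expect a single scalar to transmit only a parametric amount. We show that it can transmit almost all of the error. Our contributions are the following.

- **Exact rates for the threshold.** For $n$ observations in dimension $d$, with smoothness $\beta$ and margin exponent $\gamma<d/\beta$, let
$$\rho=n^{-\beta/(2\beta+d)}(\log n)^{-(\beta+d)/(2\beta+d)}.$$
The minimax rate for $t^\star$ is $\rho+n^{-1/(2\gamma)}$ in the continuous regime, and $\rho^{1+\gamma}+n^{-1/2}$ at a jump. So the remark in [18] holds in the minimax sense exactly when $2\beta\gamma\ge d$. Our theorems also cover group-specific exponents.
- **Exact rates for each group.** The minimax risk of group $a$ is $(\phi_a+r)^{1+\gamma_a}$, where $\phi_a$ is its own regression rate, $\gamma_a$ is its margin exponent, and $r$ is the rate for $t^\star$. One classifier attains the rates of both groups.

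For example, take $d=6$, both margin exponents equal to one, and smoothness $1$ in group 0 and $4$ in group 1. The total risk has order $n^{-1/4}$ in every row below.

| Setting | Rate for $t^\star$ | Risk of group 1 |
|---|---|---|
| No constraint | not needed | $n^{-4/7}$ |
| Continuous regime | $n^{-1/8}(\log n)^{-7/8}$ | $n^{-1/4}(\log n)^{-7/4}$ |
| Jump caused by group 0 | $n^{-1/4}(\log n)^{-7/4}$ | $n^{-1/2}(\log n)^{-7/2}$ |
| Jump caused by group 1 | $n^{-1/2}$ | $n^{-4/7}$ |

## 2 Related Literature

**Minimax Fair Classification.** Our setting and risk come from [18], which builds on Audibert and Tsybakov [1] and on the offsets of Rigollet and Vert [15]. Hou and Zhang [10] obtain minimax rates under finite-sample fairness guarantees, and Xue and Yu [17] add privacy constraints. These works concern the total risk. We know of no earlier minimax rate for $t^\star$ or for the risk of a single group.

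**Quantiles and Baselines.** The parameter $t^\star$ is a quantile of the distribution of rescaled regression functions. Such quantiles, and the masses of level sets, have been studied when the gradient does not vanish on the level set [4, 5]. That assumption excludes jumps. Mallik, Banerjee and Woodroofe [13] estimate a convex region on which a regression function equals an unknown baseline.

The closest analogue of our jump problem is estimating the common null mean of $N$ Gaussian variables, some of which are shifted [3, 11]. The rate there has an elbow at $\sqrt N$ shifted coordinates, which corresponds to our condition $2\beta\gamma=d$. That model has no smoothness, margin or unknown design, and its logarithmic factors differ.

**Nonsmooth Functionals.** We use moment-matching priors and unbiased estimation of polynomial approximations, following Lepski, Nemirovski and Spokoiny [12] and Cai and Low [2]. In one dimension, the single-bandwidth estimators of the $L_1$ norm in [8, 12] have accuracy $(n\log n)^{-\beta/(2\beta+1)}$, which is coarser than $\rho$. To reach $\rho$, we telescope across bandwidths, as in multilevel Monte Carlo [7], and use lower polynomial degrees at finer bandwidths.

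## 3 Fair Bayes-Optimal Classifiers and Their Thresholds

We observe $n$ i.i.d. copies of $(X,A,Y)\in\mathbb R^d\times\{0,1\}\times\{0,1\}$. Let $p_a=\mathbb P(A=a)$, let $P_a$ be the law of $X$ given $A=a$, and let $\eta_a(x)=\mathbb P(Y=1\mid X=x,A=a)$. A classifier $f(x,a)\in[0,1]$ is a probability of predicting one. Its demographic disparity is
$$\mathrm{DDP}(f)=\int f(x,1)\,dP_1-\int f(x,0)\,dP_0 .$$

Fix $\delta\in[0,1)$. For $t\in\mathbb R$, put $T_a(t)=1/2+(2a-1)t/(2p_a)$ and
$$D_-(t)=P_1(\eta_1>T_1(t))-P_0(\eta_0\ge T_0(t)),$$
$$D_+(t)=P_1(\eta_1\ge T_1(t))-P_0(\eta_0>T_0(t)).$$
Let $t^\star=\inf\{t:D_-(t)<\delta\}$ and $T_a^\star=T_a(t^\star)$. Then $D_-(t^\star)\le\delta\le D_+(t^\star)$.

We consider the fairness-impacted case $t^\star>0$. A classifier $f^\star$ of least error subject to $|\mathrm{DDP}|\le\delta$ then accepts where $\eta_a>T_a^\star$ and rejects where $\eta_a<T_a^\star$ [18, Section 3.1]. We call $\{\eta_a=T_a^\star\}$ the *plateau* of group $a$ and write $\pi_a$ for its $P_a$-mass. The jump of the disparity at $t^\star$ is $\pi_0+\pi_1$.

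## 4 Minimax Lower Bound for Fair Thresholds

### 4.1 Measure of Performance

The fairness-aware excess risk of [18] is $d_E=d_{E,0}+d_{E,1}$, where
$$d_{E,a}(f)=2p_a\int |f(x,a)-f^\star(x,a)|\,|\eta_a(x)-T_a^\star|\,dP_a(x).$$
We call $d_{E,a}$ the *risk of group $a$*.

### 4.2 Conditions on the Data Distribution

Fix $\beta_a,\gamma_a>0$ with $\beta_a\gamma_a\le d$, and put $\gamma=\gamma_0\wedge\gamma_1$. A function is $(\beta,U)$-Hölder if it is $\lceil\beta\rceil-1$ times continuously differentiable and its Taylor polynomial of that degree at any $x$ has error at most $U\|x'-x\|^\beta$ at any $x'$.

**Definition 1 (Parameter spaces).** For $U\ge2$, let $\mathcal P$ contain the distributions with $t^\star>0$ that satisfy the following for $a=0,1$.

1. We have $p_a\ge1/U$, and $\eta_a$ is $(\beta_a,U)$-Hölder.
2. $P_a$ has a density with values in $[1/U,U]$ on its support $\Omega_a\subset[-U,U]^d$. Moreover, $\mathrm{vol}(B(x,h)\cap\Omega_a)\ge h^d/U$ for $x\in\Omega_a$ and $h\le1$.
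3. For $0<\varepsilon\le1$,
$$P_a(0<|\eta_a-T_a^\star|\le\varepsilon)\le U\varepsilon^{\gamma_a},\tag{1}$$
$$D_-(t^\star+\varepsilon)\le\delta-\varepsilon^\gamma/U,\qquad D_+(t^\star-\varepsilon)\ge\delta+\varepsilon^\gamma/U.\tag{2}$$

The *continuous regime* $\mathcal P_{\rm c}\subset\mathcal P$ is defined by $\pi_0=\pi_1=0$. For $b\in\{0,1\}$, the *jump regime* $\mathcal P_b\subset\mathcal P$ is defined by $\pi_b\ge1/U$.

These are the conditions of [18], with group-specific exponents and uniform constants. Condition (2) is their lower margin condition on a side where $D_\pm(t^\star)=\delta$. On a side where equality fails, it holds automatically for small $\varepsilon$. (Their definition prints the exponent $1/\gamma$, but their proofs use $\gamma$.) By (2), $T_a^\star\in[0,1]$, so $t^\star\le1/2$.

### 4.3 Minimax Lower Bound

Let $\phi_a=n^{-\beta_a/(2\beta_a+d)}$ and
$$\rho_a=\begin{cases}\phi_a(\log n)^{-(\beta_a+d)/(2\beta_a+d)},&\beta_a\gamma_a<d,\\ \phi_a,&\beta_a\gamma_a=d.\end{cases}$$
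The rates for the threshold are
$$r_{\rm c}=\big(\rho_0^{\gamma_0}+\rho_1^{\gamma_1}+n^{-1/2}\big)^{1/\gamma},\qquad r_b=\rho_b^{1+\gamma_b}+n^{-1/2}.$$
Throughout, $(\mathcal Q,r)$ is any of the pairs $(\mathcal P_{\rm c},r_{\rm c})$, $(\mathcal P_0,r_0)$, $(\mathcal P_1,r_1)$, and $n$ is sufficiently large. Positive constants $c,C$ do not depend on $n$ or on the distribution.

**Theorem 2 (Lower bound).** *There is $U_0$, depending only on $d$, $\delta$ and the exponents, such that for $U\ge U_0$ and $a=0,1$,*
$$\inf_{\hat t}\sup_{\mathcal Q}\mathbb E|\hat t-t^\star|\ge c\,r,\qquad \inf_{\hat f}\sup_{\mathcal Q}\mathbb E\,d_{E,a}(\hat f)\ge c\,(\phi_a+r)^{1+\gamma_a}.$$
*The terms involving $\rho_0$ persist if the learner is given $\eta_1$ and the law of $(X,A)$, and symmetrically for $\rho_1$.*

Thus neither unlabeled data nor more data from the affected group can remove the spillover.

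The main difficulty in the proof is that the margin conditions must hold at every scale around $t^\star$. Independent random perturbations move $t^\star$ by a random amount and can destroy them. We cancel this fluctuation with a second, sparse perturbation that cannot be detected.

## 5 Threshold Estimators Based on Soft Indicators

Each ingredient below is computed from its own part of the sample. A *batch of size $N$* is a Poisson$(N)$ number of observations from one group. The symbol $\widehat P_a$ denotes an average over a fresh part of group $a$, of fixed size of order $n$. The sizes total at most $n/(2U)$ in each group. The data then run out with probability at most $e^{-cn}$, in which case we output zero. All losses are bounded, so we ignore this event.

Let $\hat p_a=(n_a/n)\vee U^{-1}$, where $n_a$ is the size of group $a$. Let $\widehat T_a(t)$ be $T_a(t)$ with $\hat p_a$ in place of $p_a$. To *boost* a statistic is to take the median of $2k-1$ copies, independent given $\hat p_0,\hat p_1$, where $k$ is a large constant. Boosting turns a failure probability $p$ into at most $(4p)^k$.

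### 5.1 Local Polynomial Estimator

We drop the group index here and in Section 5.2. Given a batch of size $N$, let $\hat\eta_h(x)$ be the value at $x$ of the least squares polynomial of degree $\lceil\beta\rceil-1$ fitted to the points in $B(x,h)$.

For a large constant $C_0$, call the design *bad* if the ball has more than $C_0Nh^d$ points, or if the Gram matrix of the monomials in $(X_i-x)/h$ has an eigenvalue below $Nh^d/C_0$. In that case set $\hat\eta_h(x)=0$. We write $\hat\eta$ for the choice $N\asymp n$, $h=n^{-1/(2\beta+d)}$.

### 5.2 Soft Indicators

Let $m=\gamma_0+\gamma_1+2$. For $\rho>0$, let $w_T(x)=(1+|\eta(x)-T|/\rho)^{-m}$.

**Definition 3.** A random family $H_T(x)$ is a *soft indicator* with resolution $\rho$ and inflation $V\ge1$ if the following hold uniformly over $\mathcal P$, $x\in\Omega$ and $T\in\mathbb R$.

- (S1) $|\mathbb EH_T(x)-I(\eta(x)>T)|\le Cw_T(x)$, and $-o(1)\le\mathbb EH_T(x)\le1+o(1)$.
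- (S2) $\mathbb E\{H_T(x)-I(\eta(x)>T)\}^2\le Vw_T(x)$.
- (S3) The families at $x$ and $x'$ are independent if $\|x-x'\|>2(n\rho^2)^{-1/d}$.

The *plain indicator* is $I(\hat\eta(x)>T)$. We now build one with finer resolution. Take a real Schwartz function of unit $L_2$ norm whose Fourier transform is supported in $[-1/2,1/2]$, and let $\Phi$ be the distribution function whose density is its square. By Fourier inversion, $|\Phi^{(i)}|\le1$ for all $i\ge0$. Also, $\Phi(u)-I(u>0)$ decays faster than every power of $|u|$.

For $K=2^\ell$ and a large constant $L$, put
$$\psi=(K/n)^{\beta/(2\beta+d)},\quad \rho=\psi/K,\quad h_j=(2^{-j}\psi)^{1/\beta},\quad K_j=\lceil LK2^{-j/2}\rceil\quad(0\le j\le\ell).$$
Compute a pilot $\tilde\eta=\hat\eta_{h_0}$ from a batch of size of order $n$. For each $j\le\ell$ and $1\le i\le K_j$, take a further batch, all of one size $N\asymp n/(LK)$. From batch $(j,i)$ compute
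$$Z_{0,i}=(\hat\eta_{h_0}-\tilde\eta)/\rho,\qquad Z_{j,i}=(\hat\eta_{h_j}-\hat\eta_{h_{j-1}})/\rho\quad(j\ge1).$$
Define
$$G_T=\sum_{k_0=0}^{K_0}\cdots\sum_{k_\ell=0}^{K_\ell}\Phi^{(k_0+\dots+k_\ell)}\Big(\frac{\tilde\eta-T}{\rho}\Big)\prod_{j=0}^{\ell}\frac{Z_{j,1}\cdots Z_{j,k_j}}{k_j!}.\tag{3}$$
The *sharpened indicator* equals $G_T(x)$ if $|\tilde\eta(x)-T|\le L\psi$, and $I(\tilde\eta(x)>T)$ otherwise. The increments at fine bandwidths are noisy, but their means are small, so (3) needs only a few of their powers.

**Proposition 4.** *The plain indicator is a soft indicator with $\rho=\phi$ and $V=C$. For every $\kappa>0$, there are $L$ and $K\asymp\log n$ for which the sharpened indicator is a soft indicator with $\rho\asymp\phi(\log n)^{-(\beta+d)/(2\beta+d)}$ and $V=n^\kappa$.*

### 5.3 Estimating the Threshold

**Continuous regime.** In group $a$, use the sharpened indicator if $\beta_a\gamma_a<d$, and the plain one otherwise. Call it $H^a$. Since $n\phi_a^{2+\gamma_a}=n^{(d-\beta_a\gamma_a)/(2\beta_a+d)}$, a small $\kappa$ ensures
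$$\rho\asymp\rho_a,\qquad V/(n\rho^2)\le C\rho_a^{\gamma_a}.\tag{4}$$
For $t\in r_{\rm c}\mathbb Z\cap[0,1]$, boost
$$\widehat D(t)=\widehat P_1H^1_{\widehat T_1(t)}-\widehat P_0H^0_{\widehat T_0(t)}.$$
Let $\hat t$ be the first grid point at which the result is below $\delta$, or $1$ if there is none.

**Jump regime.** In group $b$, use the sharpened indicator if $2\beta_b\gamma_b<d$, and the plain one otherwise. Since $\phi_b^{1+\gamma_b}\le n^{-1/2}$ exactly when $2\beta_b\gamma_b\ge d$, a small $\kappa$ ensures
$$\rho^{1+\gamma_b}+\sqrt{V/n}\le Cr_b,\qquad V/(n\rho^2)\le n^{-c}.\tag{5}$$
Fix a small $\varepsilon_1>0$ and a large constant $J$.

- **Step 1.** Let $\tilde t=\inf\{t\ge0:\widehat D(t)<\delta\}$, computed with plain indicators, and put $\widetilde T=\widehat T_b(\tilde t)$.
- **Step 2.** Let $\bar T$ maximize the boosted version of $\widehat M(T)=\widehat P_b(H_{T-J\rho}-H_{T+J\rho})$ over $T\in\rho\mathbb Z$ with $|T-\widetilde T|\le2\varepsilon_1$.
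- **Step 3.** With a fresh indicator, put $W=H_{\bar T-3J\rho}-H_{\bar T+3J\rho}$. Let $\check T=\widehat P_b(WY)/\widehat P_b(W)$, using the same observations in both averages, and clip it to $[0,1]$. If the denominator vanishes, put $\check T=0$.

Boost $\check T$, and output $\hat t=(2b-1)\hat p_b(2\check T-1)$.

### 5.4 Plug-in Classifier with Offsets

Let $e_a=\phi_a+r$, $\lambda\ge1$ and $s_a=\hat\eta_a-\widehat T_a(\hat t)$. Following [15, 18], for $\tau\in[0,1]$ define
$$\hat f_\tau(x,a)=I(s_a(x)>\lambda e_a)+\tau_aI(|s_a(x)|\le\lambda e_a),\qquad \tau_1=\tau,\quad\tau_0=1-\tau .$$
Our classifier $\hat f$ uses a $\tau$ whose empirical disparity on fresh data is closest to $\delta$.

## 6 Asymptotic Analysis

### 6.1 Convergence Rate and Minimax Optimality

**Theorem 5 (Threshold).** *For every $q\ge1$, if $k$ is large enough, then $\sup_{\mathcal Q}\mathbb E|\hat t-t^\star|^q\le Cr^q$.*

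From now on, take $k$ large enough for $q=m$.

**Theorem 6 (Risk of each group).** *For $a=0,1$, with $C$ independent of $\lambda$,*
$$\sup_{\mathcal Q}\mathbb E\,d_{E,a}(\hat f)\le C\{\lambda(\phi_a+r)\}^{1+\gamma_a}.$$

With $\lambda$ fixed, both theorems match Theorem 2.

Summing over the groups, and using $\rho_a^{\gamma_a(1+\gamma)/\gamma}\le\phi_a^{1+\gamma_a}$ and $n^{-1/2}\le\phi_a$, the minimax rate of the total risk is
$$\phi_0^{1+\gamma_0}+\phi_1^{1+\gamma_1}+I(\mathcal Q=\mathcal P_{\rm c})\,n^{-(1+\gamma)/(2\gamma)}.$$
For equal exponents this is the rate in [18]. The spillover never exceeds the order of the risk of the group it comes from, which is why the total does not show it.

### 6.2 Asymptotic Fairness

**Theorem 7.** *Uniformly over $\mathcal Q$ and $\lambda\ge1$,*
$$\mathbb E|\mathrm{DDP}(\hat f)-\delta|\le C\big\{n^{-1/2}+e_0^{\gamma_0}+e_1^{\gamma_1}+(\pi_0+\pi_1)\lambda^{-m}\big\}.$$

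In the continuous regime, $\lambda=1$ gives optimal rates and asymptotic fairness. At a jump, a large fixed $\lambda$ gives optimal rates and any prescribed positive tolerance. A vanishing tolerance is obtained by letting $\lambda\to\infty$ arbitrarily slowly. The next result shows that, in general, some diverging factor is then unavoidable.

**Proposition 8.** *Let $U\ge U_0$. If classifiers $\hat f_n$ satisfy $\sup_{\mathcal P_b}\mathbb E(\mathrm{DDP}(\hat f_n)-\delta)_+\to0$, then*
$$\phi_b^{-(1+\gamma_b)}\sup_{\mathcal P_b}\mathbb E\,d_E(\hat f_n)\to\infty .$$

## 7 Summary and Discussion

We have determined the minimax rates for the fair threshold and for the risk of each group. With equal margin exponents in the continuous regime, the smoother group inherits the rate of the rougher one up to a logarithmic factor. A plateau reduces this transfer polynomially.

Our estimators use the exponents, the constant $U$ and the regime. They are designed to establish the rates, and we have not tested them numerically. The lower bounds use supports with holes, as in [1, 18]. Adaptation, convex supports, and plateaus whose mass tends to zero remain open.

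# Appendix

## A Additional Lemmas

These lemmas are proved in Appendix E.

**Lemma A.1.** *For $x\in\Omega$, $h\le1$ and $u>0$, we have $|\hat\eta_h(x)|\le C$ and*
$$\mathbb P(|\hat\eta_h(x)-\eta(x)|>Ch^\beta+u)\le Ce^{-cNh^du^2},\qquad |\mathbb E\hat\eta_h(x)-\eta(x)|\le Ch^\beta+Ce^{-cNh^d}.$$

**Lemma A.2.** *For $\rho>0$ and $i\in\{0,1\}$, with integrals taken off the plateau,*
$$\int|\eta_a-T_a^\star|^i\,w_{T_a^\star}\,dP_a\le C\rho^{i+\gamma_a},\qquad \int w_T\,dP_a\le C(\rho+|T-T_a^\star|)^{\gamma_a}.$$

**Lemma A.3.** *Let $F(x,y)$ be a random function with the independence property (S3), independent of the observations in $\widehat P_a$. Put $\bar F(x)=\eta_a(x)F(x,1)+(1-\eta_a(x))F(x,0)$. Then, for an independent $(X,Y)$ from group $a$,*
$$\mathrm{Var}(\widehat P_aF)\le\frac Cn\,\mathbb EF(X,Y)^2+\frac{C}{n\rho^2}\int\mathrm{Var}\,\bar F(x)\,dP_a(x).$$

**Lemma A.4.** *Let $K\ge1$ be an integer, $\alpha>0$, $\varrho=\alpha/(100K)$ and $v_0,v_1\in[-\varrho,\varrho]$. There are nonnegative measures $\sigma_0,\sigma_1$ on $\{\varrho\le|u|\le\alpha\}$, of a common mass $\epsilon\le|v_0-v_1|/(50\varrho)$, such that the probability measures*
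$$\Lambda_i=(\text{unit mass at }v_i+\sigma_i)/(1+\epsilon)$$
*have the same first $K$ moments.*

## B Proof of Theorem 2

Constants in this section depend only on $d$, $\delta$ and the exponents. We choose $U_0$ last.

### B.1 Building Blocks

Take $p_0=p_1=1/2$, $\eta_1=3/4+u_1$ and $\eta_0=1/4-u_0$, with $|u_a|\le1/8$. Let $\nu$ be the sum over $a$ of the laws of $u_a$ under $P_a$. Then
$$D_-(1/4+s)=1-\nu(-\infty,s],\qquad D_+(1/4+s)=1-\nu(-\infty,s).\tag{6}$$

**Supports.** A *chain* is a translate of $\{0\}\cup\bigcup_{j\ge0}Q_j$, where $Q_j=2^{-j}[1,3/2]^d$. To *cut* $Q_j$ is to divide it dyadically into congruent cubes and keep the concentric cube of half the side in each. The kept cubes and the uncut $Q_j$ are called *cells*. We give $Q_j$ mass $\mu2^{-jd}$, spread uniformly over its cells, where $\mu=(1-\delta)/200$.

Each $\Omega_a$ consists of some chains and two unit *ballast* cubes, at mutual distance at least one. The ballast cubes carry the values $u_a=\pm1/8$ and the remaining mass. We use at most eight chains, of total mass at most $(1-\delta)/10$. So the negative ballast can be given any total mass in $[(1-\delta)/2,1-\delta]$, with all densities bounded above and below.

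The support is regular. A ball of radius $h\le1$ centered in a cell of $Q_j$ has a fixed fraction of its volume in the cells of $Q_j$ if $h\le C2^{-j}$. Otherwise, or if it is centered at the tip of the chain, it contains a whole $Q_{j'}$ with $2^{-j'}\asymp h$.

**Smoothness.** Each chain has a base level $v$, and $u_a$ is constant on each cell. We always have $|u_a-v|\le C(\text{side of the cell})^{\beta_a}$. Extend $u_a-v$ by rescaled smooth bumps supported in the $5/4$-dilates of the cells. These dilates are disjoint and the bumps have uniformly bounded Hölder constants. Adding smooth cutoffs for the base levels and the ballast, $\eta_a$ is $(\beta_a,C)$-Hölder.

**Upper margin.** Put $\omega_{a,j}=2^{-jd/\gamma_a}/100$. Since $\beta_a\gamma_a\le d$, the values $v\pm\omega_{a,j}$ are allowed on $Q_j$. Suppose $t^\star=1/4+s$ with $s$ small. Condition (1) holds if every value on each $Q_j$ either equals $s$ or is at distance at least $c\,\omega_{a,j}$ from $s$.

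**Three kinds of chain.** Fix a small $\theta\ge0$.

- A *spare* chain has base level $0$ and value $-\omega_{a,j}$ on $Q_j$. We will overwrite one of its cubes.
- A *marker* is a spare chain in which one cube with $\omega_{a,j}\asymp\theta$ has the value $\theta/2$. That cube has mass $\asymp\theta^{\gamma_a}$. When $\theta>0$, each group has one marker.
- The *rulers* are four chains in a group with $\gamma_a=\gamma$. Writing $\omega=\omega_{a,j}$, their values on $Q_j$ are $-\omega,\ \omega,\ \theta-\omega,\ \theta+\omega$ if $\omega\le\theta/2$, and $-\omega,\ -\omega,\ \theta+\omega,\ \theta+\omega$ otherwise. Their base levels are $0,0,\theta,\theta$.

All these chains meet the upper margin requirement at both $s=0$ and $s=\theta$. For either $s$ and all $\varepsilon\le1$, the rulers put mass at least $c\varepsilon^\gamma$ in each of $[s-\varepsilon,s)$ and $(s,s+\varepsilon]$. By (6), when the rulers are present,
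$$\nu(-\infty,s)\le1-\delta\le\nu(-\infty,s]\quad\Longrightarrow\quad t^\star=1/4+s\text{ and (2) holds}.\tag{7}$$
Let $z\asymp\theta^\gamma$ be the mass that the rulers and markers put in $(0,\theta)$.

### B.2 Reduction to Testing

Suppose priors $\Pi_0,\Pi_1$ on $\mathcal Q$ have $t^\star=1/4$ and $t^\star=1/4+\theta$, and induce sample laws within total variation $1/2$. Le Cam's argument [16] gives $\mathbb E|\hat t-t^\star|\ge c\theta$ under one of them. On the overwritten cube of each marker, the two priors require opposite decisions, and $|\eta_a-T_a^\star|=\theta/2$. Hence the minimax risk of each group $a$ is at least $c\theta^{1+\gamma_a}$. We then call $\theta$ *hard*.

Up to $o(1)$ in total variation, it suffices to consider a sample of size Poisson$(2n)$. The cells then give independent data. A cell of mass $\mu_c$ and regression value $\eta$ gives independent Poisson label counts with means $n\mu_c\eta$ and $n\mu_c(1-\eta)$. Let $\mathcal L_u$ be the likelihood ratio of the value $u$ against a reference value $u_\circ$, whose regression value is $\eta_\circ$. A direct computation gives
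$$\mathbb E_\circ\mathcal L_u\mathcal L_{u'}=\exp\Big\{\frac{n\mu_c(u-u_\circ)(u'-u_\circ)}{\eta_\circ(1-\eta_\circ)}\Big\}.\tag{8}$$

For a group with $\beta_a\gamma_a<d$, put
$$K=\lceil\log n\rceil,\quad h=(K/n)^{1/(2\beta_a+d)},\quad \alpha=c_0h^{\beta_a},\quad \varrho=\alpha/(100K)\asymp\rho_a .$$
Values in $[-\alpha,\alpha]$ are allowed on cells of side $\asymp h$, and $n\mu_c\alpha^2\le Cc_0^2K$. Take $\Lambda_0,\Lambda_1$ from Lemma A.4. Expanding (8) with $u_\circ=0$ gives, for small $c_0$,
$$\mathbb E_\circ\Big(\int\mathcal L_u\,d(\Lambda_0-\Lambda_1)(u)\Big)^2\le4\sum_{i>K}\frac{(6n\mu_c\alpha^2)^i}{i!}\le n^{-4}.\tag{9}$$
There are at most $n$ such cells. So drawing their values independently from $\Lambda_0$ or from $\Lambda_1$ gives data laws within total variation $1/n$.

### B.3 The Four Constructions

**Part I: $\theta\asymp\rho_a^{\gamma_a/\gamma}$ is hard in $\mathcal P_{\rm c}$.** Suppose first that $\beta_a\gamma_a<d$. Use the rulers, the markers, and two spare chains in group $a$. In each spare chain, cut a cube with $\omega_{a,j}\asymp\varrho$ into $M$ cells of side $\asymp h$ and mass $\mu_c$. Then $M\mu_c\asymp\varrho^{\gamma_a}$ and $M\to\infty$.

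Let $\theta^\gamma=c_1\varrho^{\gamma_a}$, with $c_1$ so small that $\theta\le\varrho/2$ and $z\le M\mu_c/2$. Multiply $\mu_c$ by $1+o(1)$ so that $z/\mu_c$ is an integer. Apply Lemma A.4 with $v_0=-\varrho$ and $v_1=\varrho$. The probabilities $q_i=\Lambda_i(-\infty,0)$ satisfy $q_0-q_1\ge0.9$. Replacing $\Lambda_1$ by a mixture of $\Lambda_0$ and $\Lambda_1$, we arrange that $M(q_0-q_1)=z/\mu_c$.

Under $\Pi_i$, draw the values in the first cube independently from $\Lambda_i$, and let $N_-$ count the negative ones. Condition on $|N_--Mq_i|\le5\sqrt M$, which has probability at least $0.99$. In the second cube, give the value $-\varrho$ to a uniformly random set $S$ of
$$R=\lceil Mq_i+5\sqrt M\rceil-N_-\in[0,11\sqrt M]$$
cells, and the value $\varrho$ to the rest.

The total number of negative cells in the two cubes is now deterministic, and it is smaller by exactly $z/\mu_c$ under $\Pi_1$. Choose the ballast, common to both priors, so that $\nu(-\infty,0)=1-\delta$ under $\Pi_0$. Then $\nu(-\infty,\theta)=1-\delta$ under $\Pi_1$. There is no atom at $0$ or $\theta$, and the new values are at distance at least $\varrho/2$ from both. By (7), both priors are supported on $\mathcal P_{\rm c}$ and have the required thresholds.

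Given the first cube, compare the data in the second cube with their law when $S$ is empty. By (8), one plus the $\chi^2$ divergence equals $\mathbb Ee^{\tau|S\cap S'|}$, where $S'$ is an independent copy of $S$ and $\tau\le Cn\mu_c\varrho^2=O(1/K)$. A hypergeometric moment generating function is bounded by the corresponding binomial one [9, Theorem 4]. Therefore
$$\mathbb Ee^{\tau|S\cap S'|}\le\exp\{R^2(e^\tau-1)/M\}\to1 .$$
Together with (9) and the two conditionings, this bounds the total variation by $0.02+o(1)$.

If $\beta_a\gamma_a=d$, use instead one uncut cube with $\omega=\omega_{a,j}\asymp c_0\phi_a$. Take $\theta^\gamma=c_1\omega^{\gamma_a}$ with $c_1$ small, and reduce the mass of the cube to $z$, which changes its density by a bounded factor. Give it the value $-\omega$ under $\Pi_0$ and $\omega$ under $\Pi_1$. Choose the ballast as before. Since $nz\omega^2$ is small for small $c_0$, (7) and (8) show that $\theta$ is hard.

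**Part II: $\theta\asymp n^{-1/(2\gamma)}$ is hard in $\mathcal P_{\rm c}$.** This is the mass-shifting idea of [18]. Use the rulers and markers with $\theta^\gamma=cn^{-1/2}$. Under $\Pi_0$, choose the ballast so that $\nu(-\infty,0)=1-\delta$. Under $\Pi_1$, move mass $z$ from the negative to the positive ballast in one group. Then (7) applies, and the $\chi^2$ divergence per observation is $O(z^2)=O(c^2/n)$.

**Part III: $\theta\asymp r_b$ is hard in $\mathcal P_b$.** Use the markers and one spare chain in group $b$, whose cube $Q_0$ we overwrite. Choose the ballast so that the negative values outside this cube have mass $1-\delta-\mu/2$. Suppose that all but a fraction $o(1)$ of the cube has the value $s\in\{0,\theta\}$. Then
$$\nu(-\infty,s)\le1-\delta-\mu/4,\qquad \nu(-\infty,s]\ge1-\delta+\mu/4 .$$
So $t^\star=1/4+s$, condition (2) holds, and $\pi_b\ge\mu/2$.

Giving the whole cube the value $0$ or $\theta$ shows, by (8), that $\theta=cn^{-1/2}$ is hard. This suffices if $2\beta_b\gamma_b\ge d$.

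Otherwise, take $\theta=\varrho^{1+\gamma_b}$ and cut the cube into cells of side $\asymp h$. Apply Lemma A.4 with $v_0=0$ and $v_1=\theta$, so that $\epsilon\le\varrho^{\gamma_b}/50$. Under $\Pi_i$, draw the values independently from $\Lambda_i$. Condition on at most a fraction $2\varrho^{\gamma_b}$ of them differing from $v_i$, which has probability at least $0.99$ by Markov's inequality. These exceptional values are at distance at least $\varrho/2$ from $v_i$, so (1) holds. By (9), the total variation is at most $0.02+o(1)$.

In Parts I and III, the law of $(X,A)$ and the regression function of the unperturbed group are fixed. This proves the last sentence of the theorem.

**Part IV: the term $\phi_a^{1+\gamma_a}$.** Take $\theta=0$. Use the rulers for $\mathcal P_{\rm c}$, or the uncut plateau of Part III for $\mathcal P_b$. Add a spare chain in group $a$, and cut a cube with $\omega_{a,j}\asymp\phi_a$ into an even number of cells of side $\asymp\phi_a^{1/\beta_a}$. Pair the cells, and give each pair the values $\pm(c\phi_a,-c\phi_a)$.

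The measure $\nu$ does not depend on the signs. So one choice of ballast puts all these distributions in $\mathcal Q$, with $t^\star=1/4$. By (8), changing one sign changes the sample law by at most $1/2$ in total variation, for small $c$. Assouad's lemma [16] gives the lower bound $c\phi_a\cdot\phi_a^{\gamma_a}$.

Taking the largest of the bounds in Parts I–IV completes the proof. ∎

## C Proof of Proposition 4

The claim for the plain indicator follows from Lemma A.1 and the independence of a Poisson process on disjoint sets. The sharpened indicator at $x$ uses only data in $B(x,h_0)$, and $h_0^d=1/(nK\rho^2)$. So (S3) holds.

Fix $x$ and $T$. Put $\xi=|\tilde\eta-\eta|/\psi$ and $v=|\eta-T|/\psi$, so that $w_T=(1+Kv)^{-m}$. Let $\mathbb E'$ be expectation given the pilot. Let $\bar\eta_j$ be the mean of $\hat\eta_{h_j}(x)$ on a batch of size $N$, and let $z_j=\mathbb E'Z_{j,i}$.

Since $Nh_j^d$ exceeds a positive power of $n$, Lemma A.1 gives $|\bar\eta_j-\eta|\le C2^{-j}\psi$. Hence, with $C_1$ independent of $L$,
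$$|z_0|\le K(\xi+C_1),\qquad |z_j|\le C_1K2^{-j}\ \ (j\ge1),\qquad \sum_jz_j=(\bar\eta_\ell-\tilde\eta)/\rho .$$
Since $nh_0^d\psi^2=K$, the same lemma gives $\mathbb P(\xi>C+u)\le Ce^{-cKu^2}$. So for large $L$,
$$\mathbb E\big[e^{2K(\xi+C_1)}I(\xi\ge s)\big]\le Ce^{-Ks}\qquad(s\ge L/10).\tag{10}$$

**The mean.** Consider the norm $\|F\|=\sup_{i\ge0}\|F^{(i)}\|_\infty$, for which $\|\Phi\|\le1$. Translation by $z_j$ is an isometry. By Taylor's theorem, it differs from the operator $E_j=\sum_{i\le K_j}z_j^i\partial^i/i!$ by at most
$$\epsilon_j=|z_j|^{K_j+1}/(K_j+1)!$$
in operator norm. Independence of the batches gives $\mathbb E'G_T=(E_0\cdots E_\ell\Phi)((\tilde\eta-T)/\rho)$. Therefore, with $\bar\Phi=\Phi((\bar\eta_\ell-T)/\rho)$,
$$|\mathbb E'G_T-\bar\Phi|\le\prod_j(1+\epsilon_j)-1 .$$

If $|z_j|\le K_j/e^2$, then $\epsilon_j\le e^{-K_j}\le e^{-\sqrt K}$. For large $L$ this applies to all $j\ge1$, and also to $j=0$ when $\xi\le L/10$. In every case $1+\epsilon_0\le e^{|z_0|}$, so $|\mathbb E'G_T|\le Ce^{K(\xi+C_1)}$.

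Suppose $v\le2L$. On $\{\xi\le L/10\}$ there are two possibilities.

- If $|\tilde\eta-T|\le L\psi$, then $|\mathbb E'H_T-\bar\Phi|\le C\ell e^{-\sqrt K}$.
- Otherwise $H_T=I(\eta>T)$ and $v\ge0.9L$, so $|H_T-\bar\Phi|\le CK^{-m-1}$.

By (10), the complementary event contributes at most $Ce^{-K}$.

Suppose $v>2L$. Then $H_T=I(\eta>T)$ unless $\xi\ge v/2$, and by (10) that event contributes at most $Ce^{-Kv/2}$. Also $|\bar\Phi-I(\eta>T)|\le C(Kv)^{-m-1}$.

In both cases $|\mathbb EH_T-\bar\Phi|\le Cw_T/K$. Since $\bar\Phi\in[0,1]$ and $|\bar\eta_\ell-\eta|\le C\rho$, (S1) follows.

**The second moment.** Constants may now depend on $L$. By Lemma A.1, the conditional $L_2$ norm $y_j$ of $Z_{j,i}$ satisfies $y_0\le K(\xi+C)$, and $y_j\le CK2^{jd/(2\beta)}$ for $j\ge1$. Minkowski's inequality and independence give
$$(\mathbb E'G_T^2)^{1/2}\le\prod_{j=0}^\ell\sum_{i\le K_j}\frac{y_j^i}{i!}\le e^{y_0}\prod_{j\ge1}\{e(1+y_j/K_j)\}^{K_j}\le e^{K(\xi+C)}.$$
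The last step uses $\log(1+y_j/K_j)\le C(1+j)$ and $\sum_j(1+j)K_j\le CK$.

By (10), $\mathbb E\{H_T-I(\eta>T)\}^2$ is at most $e^{CK}$ if $v\le2L$, and at most $e^{CK-Kv/2}$ otherwise. Both bounds are at most $e^{C_2K}w_T$, with $C_2$ independent of $K$. Take $K$ to be the largest power of two not exceeding $\kappa\log n/C_2$. Then (S2) holds with $V=n^\kappa$. ∎

## D Proofs of Results in Section 6

### D.1 Proof of Theorem 5 in the Continuous Regime

Here $r\ge\min_a\rho_a\ge n^{-1/2+c}$. So, outside an event of probability at most $e^{-n^{c}}$, we have $\widehat T_a(t)=T_a(t_a)$ with $|t_a-t|\le r$, for all $t\in[0,1]$. Condition on such $\hat p_0,\hat p_1$.

Consider a grid point $t=t^\star+\varepsilon$ with $\varepsilon\ge C_3r$, where $C_3$ is large. Put $T=\widehat T_1(t)$ and $T'=T_1(t^\star+\varepsilon/2)$. Then $T-T'\asymp T-T_1^\star\asymp\varepsilon$. We have $w_T\le Cw_{T_1^\star}$ wherever $\eta_1\le T'$ or $|\eta_1-T_1^\star|>2(T-T_1^\star)$. Using the first part of (S1) at those points and the second part elsewhere,
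$$\mathbb EH^1_T\le I(\eta_1>T')+Cw_{T_1^\star}+o(1)\,I(|\eta_1-T_1^\star|\le C\varepsilon).$$
The symmetric lower bound holds in group 0. Since both plateaus have mass zero, Lemma A.2, (1) and (2) give
$$\mathbb E\widehat D(t)\le D_-(t^\star+\varepsilon/2)+Cr^\gamma+o(1)\varepsilon^\gamma\le\delta-c\varepsilon^\gamma .$$

In each group, Lemma A.2 gives $\int w_{\widehat T_a(t)}\,dP_a\le C\varepsilon^\gamma$. By (S2), Lemma A.3 and (4),
$$\mathrm{Var}\,\widehat D(t)\le C/n+Cr^\gamma\varepsilon^\gamma\le Cr^\gamma\varepsilon^\gamma .$$
By Chebyshev's inequality, the boosted value lies on the wrong side of $\delta$ with probability at most $C(r/\varepsilon)^{k\gamma}$. The same argument, with $D_+$, applies to $t=t^\star-\varepsilon$.

If $|\hat t-t^\star|>ur$, such an error occurs at a grid point at distance at least $(u-1)r$ from $t^\star$. For large $u$, summing over the grid bounds this probability by $Cu^{1-k\gamma}$. Take $k\gamma>q+1$ and integrate. ∎

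### D.2 Proof of Theorem 5 in the Jump Regime

Write $T^\star=T_b^\star$. We condition on $\hat p_0,\hat p_1$ being within $n^{-1/4}$ of $p_0,p_1$, which fails with probability at most $e^{-n^c}$.

**Step 1.** Fix any $\varepsilon'>0$. By Lemma A.1, a union bound and the Dvoretzky–Kiefer–Wolfowitz inequality, the following hold with probability $1-O(1/n)$. Each $\hat\eta_a$ is within $\varepsilon'$ of $\eta_a$ at all evaluation points, and the empirical distribution function of $\eta_a(X)$ is within $\varepsilon'$ of the true one. If $\varepsilon'$ is small in terms of $\varepsilon_1$, then (2) and the monotonicity of the plain $\widehat D$ give $|\widetilde T-T^\star|\le\varepsilon_1$.

**Step 2.** All candidates now satisfy $|T-T^\star|\le3\varepsilon_1$, and one is within $\rho$ of $T^\star$. By (S1), (1) and Lemma A.2, points off the plateau contribute at most $C\varepsilon_1^{\gamma_b}+o(1)$ in absolute value to $\mathbb E\widehat M(T)$. The plateau contributes $\pi_b(1+O(J^{-m}))$ if $|T-T^\star|\le\rho$, and $O(\pi_bJ^{-m})$ if $|T-T^\star|\ge2J\rho$.

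Choose $\varepsilon_1$ and $J$ so that the mean is at least $3\pi_b/4$ in the first case and at most $\pi_b/4$ in the second. By Lemma A.3 and (5), the variance is at most $Cn^{-c}$. Boosting and a union bound over at most $n$ candidates give $|\bar T-T^\star|\le2J\rho$ with probability $1-O(1/n)$.

**Step 3.** Condition on such a $\bar T$. By (S1) and (S2),
$$|\mathbb EW|\le Cw_{T^\star},\qquad \mathbb EW^2\le CVw_{T^\star}.$$
As in Step 2, $\widehat P_b(W)\ge\pi_b/2$ with probability $1-O(n^{-c})$. On that event $|\check T-T^\star|\le C|\Delta|$, where $\Delta=\widehat P_b\{W(Y-T^\star)\}$.

The plateau contributes exactly zero to the mean of $\Delta$. So Lemma A.2 gives
$$|\mathbb E\Delta|\le C\int|\eta_b-T^\star|\,w_{T^\star}\,dP_b\le C\rho^{1+\gamma_b}.$$
Since $(\eta_b-T^\star)^2w_{T^\star}\le\rho^2$, Lemma A.3 gives
$$\mathrm{Var}\,\Delta\le\frac{CV}{n}+\frac{CV}{n\rho^2}\int(\eta_b-T^\star)^2w_{T^\star}\,dP_b\le\frac{CV}n .$$

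By (5), one run of the three steps satisfies $\mathbb P(|\check T-T^\star|>ur_b)\le Cu^{-2}+Cn^{-c}$. Boosting improves this to $Cu^{-2k}+Cn^{-ck}$. Since $\check T\in[0,1]$, its $q$th error moment is at most $Cr_b^q$ for large $k$. Finally, $t^\star=(2b-1)p_b(2T^\star-1)$ and $\mathbb E|\hat p_b-p_b|^q\le Cn^{-q/2}$. ∎

### D.3 Proofs of Theorems 6 and 7

Let $\zeta_a(x)=|s_a(x)-(\eta_a(x)-T_a^\star)|$. By Lemma A.1 and Theorem 5, $\mathbb E\zeta_a(x)^m\le Ce_a^m$.

For any $\tau$, the classifier $\hat f_\tau$ can differ from $f^\star$ at $(x,a)$ only if $|\eta_a(x)-T_a^\star|\le\lambda e_a+\zeta_a(x)$. By Markov's inequality, this has probability at most
$$C\{1+|\eta_a(x)-T_a^\star|/(\lambda e_a)\}^{-m}.$$
Lemma A.2 with $\rho=\lambda e_a$ proves Theorem 6.

Next, put $\Xi=\sum_aP_a(\zeta_a>\lambda e_a+|\eta_a-T_a^\star|)$. Comparing the accepted sets gives
$$\mathrm{DDP}(\hat f_0)\le D_-(t^\star)+\Xi\le\delta+\Xi,\qquad \mathrm{DDP}(\hat f_1)\ge D_+(t^\star)-\Xi\ge\delta-\Xi .$$
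So some $\tau$ has disparity within $\Xi$ of $\delta$. Markov's inequality and Lemma A.2 give $\mathbb E\Xi\le C\sum_a(e_a^{\gamma_a}+\pi_a\lambda^{-m})$. The true and empirical disparities are affine in $\tau$, so their largest difference has mean at most $Cn^{-1/2}$. This proves Theorem 7. ∎

### D.4 Proof of Proposition 8

Suppose the ratio stays bounded along a subsequence, and work along it. Fix $\lambda\ge1$ and put $v=\lambda\phi_b$.

In the notation of Appendix B, use the rulers with $\theta=0$ and a spare chain in group $b$. Cut its cube $Q_0$ into cells of side $\asymp v^{1/\beta_b}$, and group them into blocks of $M\asymp v^{-\gamma_b}$ cells. Independently in each block, raise one uniformly chosen cell to the value $v$, and give the others the value $0$. Choose the ballast so that $\nu(-\infty,0]=1-\delta$. The raised cells have mass $\mu/M\asymp v^{\gamma_b}$, so (1) holds. By (7), this prior is supported on $\mathcal P_b$, with $U_0$ independent of $\lambda$.

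Put $g_1=\hat f_n(\cdot,1)$ and $g_0=1-\hat f_n(\cdot,0)$. Then
$$\mathrm{DDP}(\hat f_n)-\delta=\sum_a\int\{g_a-I(u_a>0)\}\,dP_a .$$
The part off the plateau is at most $C\varepsilon^\gamma+d_E(\hat f_n)/\varepsilon$ in absolute value, for every $\varepsilon\le1$. So its mean tends to zero. The fairness assumption then forces the expected average of $g_b$ over the cut cube to tend to zero.

Fix a block. Let $\mathbb E_\circ$ be expectation when none of its cells is raised and the other blocks follow the prior. Let $\mathcal L_j$ be the likelihood ratio for raising cell $j$, and let $g^{(j)}$ be the average of $g_b$ on that cell. By (8), $\mathbb E_\circ\mathcal L_j^2\le C_\lambda$. The $\mathcal L_j$ are independent, so the prior mixture has $\chi^2$ divergence at most $C_\lambda/M\to0$ from this reference law. By Cauchy–Schwarz, the expected average of $g_b$ on the raised cell is
$$\frac1M\sum_j\mathbb E_\circ\mathcal L_jg^{(j)}\le C_\lambda^{1/2}\Big(\frac1M\sum_j\mathbb Eg^{(j)}+o(1)\Big)^{1/2}.$$
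Averaged over the blocks, this tends to zero by Jensen's inequality. The optimal value of $g_b$ on raised cells is one. Hence
$$\mathbb E\,d_E(\hat f_n)\ge(1-o(1))\,v\mu/M\ge c(\lambda\phi_b)^{1+\gamma_b}.$$
Since $\lambda$ is arbitrary, this is a contradiction. ∎

## E Proofs of Lemmas

**Lemma A.1.** This is the argument of [1, Section 3]. By compactness, the square of a polynomial of fixed degree with unit coefficient vector has integral at least $c$ over any subset of the unit ball of volume at least $1/U$. So the expected Gram matrix has eigenvalues at least $cNh^d$. Bernstein's inequality for Poisson sums, applied entrywise, shows that the design is bad with probability at most $Ce^{-cNh^d}$.

On a good design, the estimator is a weighted sum of at most $C_0Nh^d$ labels. The weights have size at most $C/(Nh^d)$ and reproduce polynomials. This gives boundedness and a conditional bias of at most $Ch^\beta$. Hoeffding's inequality gives the tail bound. Only bounded $u$ matter, so that bound absorbs the probability of a bad design. ∎

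**Lemma A.2.** For the first bound, sum (1) over $\{0<|\eta_a-T_a^\star|\le\rho\}$ and the shells $2^j\rho<|\eta_a-T_a^\star|\le2^{j+1}\rho$, using $m>\gamma_a+1$. For the second, $w_T\le2^mw_{T_a^\star}$ where $|\eta_a-T_a^\star|>2|T-T_a^\star|$, and (1) bounds the mass of the remaining points. ∎

**Lemma A.3.** Condition on $F$. The expected conditional variance is bounded by the first term. The variance of the conditional mean is
$$\iint\mathrm{Cov}(\bar F(x),\bar F(x'))\,dP_a(x)\,dP_a(x').$$
The covariance is at most the average of the two variances. For each $x$, it vanishes unless $x'$ lies in a ball of $P_a$-mass at most $C/(n\rho^2)$. ∎

**Lemma A.4.** Let $p$ be a polynomial of degree at most $K$. Let $M$ be the maximum of $|p|$ on $[-\alpha,\alpha]$, and let $M'$ be its maximum on $\mathcal I=\{\varrho\le|u|\le\alpha\}$. Bernstein's polynomial inequality gives $|p'|\le2KM/\alpha$ on $[-\varrho,\varrho]$. Hence $M\le M'+M/50$, and
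$$|p(v_1)-p(v_0)|\le4K|v_1-v_0|M'/\alpha .$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $\mathcal I$, of total variation norm at most $4K|v_1-v_0|/\alpha$, such that $\int p\,d\sigma=p(v_1)-p(v_0)$ for all such $p$. Taking $p=1$ shows that its positive and negative parts have equal mass. Let $\sigma_0=\sigma^+$ and $\sigma_1=\sigma^-$. ∎
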